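# Finite-Time Capacity: Can One Hear the Autocorrelation?

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Shannon capacity of a stationary Gaussian signal in white noise does not change when the frequencies of the signal are rearranged, so it cannot identify the signal. In this paper, we ask whether the finite-time capacity can. We consider real stationary Gaussian signals with continuous autocorrelation, and treat the capacity as exactly known. We first show that a single noise level is insufficient, even if all window lengths are used. Then we prove an identity theorem: if two signals have the same capacity at all noise levels on a sequence of distinct window lengths converging to some $T>0$, then their autocorrelations agree at every lag up to $T$. For all but countably many $T$, the second derivative of the capacity at that one window length, as a function of the noise level, already suffices. For signals with a power spectral density, we give an explicit inversion formula. Finally, we show that the Mercer eigenvalues, at window lengths where they are simple, obey a closed many-body equation.

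**Index Terms**—Finite-time capacity, Mercer expansion, signal autocorrelation, inverse spectral problem, operator theory.

## I. Introduction

A stationary Gaussian signal with power spectral density (PSD) $S$, observed in additive white Gaussian noise (AWGN) of PSD $n_0/2=1/\gamma$, conveys information at the Shannon rate [1]

$$C_{\rm sh}(\gamma)=\frac1{4\pi}\int_{\mathbb R}\log\bigl(1+\gamma S(\omega)\bigr)\,d\omega .$$

Zhu, Zhang, Wan and Dai [2], [3] studied the information $I(T,\gamma)$ conveyed within a window $[0,T]$. Following [2], we call it the finite-time capacity, although the input law is fixed. They expressed it through the Mercer eigenvalues of the autocorrelation $R$, and proved that it can exceed $TC_{\rm sh}$.

Their work passes from the signal to the capacity. We ask for the way back. The Shannon rate records only the distribution of the values of $S$, and the information rate at all noise levels does not even determine prediction errors [4]. At first sight the finite-time capacity looks little better, since its formula contains no eigenfunctions.

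The closest inverse results use other data. Krein's theory [5], [6] recovers $R$ on $[0,T]$ from a *signed* coefficient given at *every* window length up to $T$. The capacity reveals only the square of that coefficient. For symmetric Toeplitz matrices, Delsarte and Genin [7] described the eigenspaces, and Landau [8] proved that every real spectrum occurs. Maciążek and Smilansky [9] recover a symmetric matrix from the spectra of all its nested minors, together with sign data. Gérard and Grellier [10] recover a compact Hankel operator from two interlacing signed spectra. Their use of a low-rank identity to express the shift in an eigenbasis is the model for our inversion formula. To our knowledge, it has not been asked whether the capacity near one window length determines the autocorrelation.

For real signals with continuous $R$ in AWGN, our contributions are as follows:

- We prove an identity theorem. The capacity at all noise levels, on any sequence of distinct windows converging to $T\in(0,\infty)$, determines $R$ on all of $[-T,T]$. No sign data, smoothness or simplicity of eigenvalues is assumed. Outside a countable set of windows, the function $\gamma\mapsto\partial_T^2I(T,\gamma)$ suffices.
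- For signals with a PSD, we recover $R$ on $[-T,T]$ as a uniform limit of explicit matrix exponentials. We also derive an equation of motion for simple Mercer spectra.
- We show that the identity theorem fails for a single noise level, for windows tending to infinity, and for lags beyond $T$.

*Organization*: Section II formulates the problem and exhibits insufficient data. Section III derives the inversion formula. Section IV proves the identity theorem, and Section V concludes.

*Notations*: A *signal* is a real, zero-mean, stationary Gaussian process $X$ with continuous autocorrelation $R$ and power $P=R(0)>0$. A tilde marks the quantities of a second signal. The operator $\xi\otimes\xi$ is $\langle\cdot,\xi\rangle\xi$. A prime denotes $d/dt$, a dot denotes $d/dT$, and $t_+=\max(t,0)$.

## II. The Inverse Problem for the Finite-Time Capacity

In this section, Subsection II-A recalls the capacity and its derivatives. Subsection II-B presents data that fail to identify the signal.

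### A. The Capacity and Its Derivatives

Let $M_T$ be the operator with kernel $R(s-t)$ on $\mathcal L^2([0,T])$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues, finite or infinite in number, with real orthonormal eigenfunctions $\phi_k$. By [2, Theorem 1 and Lemma 1],

$$I(T,\gamma)=\frac12\sum_k\log(1+\gamma\lambda_k),\qquad \sum_k\lambda_k=PT. \tag{1}$$

To vary $T$, we work in the closed span $\mathcal H$ of all $X(t)$, $t\in\mathbb R$, with inner product $\langle\xi,\zeta\rangle=\mathbb E[\xi\zeta]$. The operator

$$G_T=\int_0^TX(t)\otimes X(t)\,dt$$

is continuously differentiable in $T$ in trace norm. Its positive eigenvalues are the $\lambda_k$, with orthonormal eigenvectors $\xi_k=\lambda_k^{-1/2}\int_0^T\phi_k(t)X(t)\,dt$. Put

$$x_k(t)=\langle\xi_k,X(t)\rangle,\qquad t\in\mathbb R .$$

Then $x_k=\sqrt{\lambda_k}\,\phi_k$ on $[0,T]$. For $t\in[0,T]$, the vector $X(t)$ is orthogonal to $\ker G_T$, so $X(t)=\sum_kx_k(t)\xi_k$. Hence $x(t)=(x_k(t))_k$ is a continuous curve in $\ell^2$, and

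$$\langle x(s),x(t)\rangle=R(s-t),\qquad s,t\in[0,T]. \tag{2}$$

The following formulas belong to Krein's theory [5], [6].

**Lemma 1 (Derivatives of the capacity).** *For $\gamma>0$, the function $I(\cdot,\gamma)$ is $C^2$, and*

$$2\,\partial_TI=\sum_k\frac{\gamma x_k(0)^2}{1+\gamma\lambda_k},\qquad 2\,\partial_T^2I=-A^2,\qquad A(T,\gamma):=\sum_k\frac{\gamma x_k(0)x_k(T)}{1+\gamma\lambda_k}. \tag{3}$$

*Proof:* Differentiating $2I=\log\det(1+\gamma G_T)$ gives $\gamma\langle(1+\gamma G_T)^{-1}X(T),X(T)\rangle$. The time reversal $X(t)\mapsto X(T-t)$ is unitary and commutes with $G_T$, so $X(T)$ may be replaced by $X(0)$. A second differentiation then gives $-\gamma^2\langle(1+\gamma G_T)^{-1}X(0),X(T)\rangle^2$. ∎

### B. Data That Do Not Determine the Signal

Infinitely many windows need not suffice, even at all noise levels. For every positive integer $m$ and every positive integer $T$, the autocorrelation $P\cos(2\pi mt)$ has exactly two positive Mercer eigenvalues, both equal to $PT/2$.

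All windows at one noise level do not suffice either.

**Theorem 1 (One noise level is insufficient).** *For every $\gamma_0>0$, there are uncountably many signals with strictly positive PSDs whose autocorrelations are pairwise different on $[0,3]$, but whose capacities $I(T,\gamma_0)$ coincide for all $T>0$.*

*Proof:* See Appendix A. ∎

## III. A Closed-Form Inversion Formula

In this section, Subsection III-A attaches boundary data to each Mercer eigenvalue and reads them from the capacity. Subsection III-B rebuilds the autocorrelation from these data. The window $T$ is fixed throughout.

### A. Boundary Data of the Mercer Expansion

Although $R$ may be nowhere differentiable, its eigenfunctions satisfy a linear differential system with explicit coefficients.

**Lemma 2 (Structure of the eigenfunctions).** *The eigenfunctions can be chosen so that the following statements hold.*

*(i) Give the consecutive indices $k$ of an eigenvalue of multiplicity $r$ the levels $l_k=0,1,\dots,r-1$. Then $x_k\in C^1(\mathbb R)$, and as $t\to0$,*

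$$x_k(t)=c_k\frac{t^{l_k}}{l_k!}+o(t^{l_k}),\qquad x_k(T+t)=\epsilon_kc_k\frac{t^{l_k}}{l_k!}+o(t^{l_k}). \tag{4}$$

*Here $c_k>0$, and the sign $\epsilon_k=\pm1$ is constant on each eigenspace.*

*(ii) Put $u=x(0)$, so that $u_k=c_k$ if $l_k=0$ and $u_k=0$ otherwise. Define the skew-symmetric matrix $\mathbf\Omega$ by*

$$\Omega_{jk}=\frac{(1-\epsilon_j\epsilon_k)\,u_ju_k}{\lambda_j-\lambda_k}\ \text{ if }\lambda_j\ne\lambda_k,\qquad \Omega_{k+1,k}=-\Omega_{k,k+1}=\frac{c_{k+1}}{c_k}\ \text{ if }\lambda_k=\lambda_{k+1}, \tag{5}$$

*with all other entries zero. Its rows belong to $\ell^2$, and*

$$x_j'(t)=\sum_k\Omega_{jk}x_k(t),\qquad 0\le t\le T. \tag{6}$$

*Proof:* See Appendix B. ∎

*Remark 1:* Part (i) is a continuous counterpart of the Toeplitz eigenspace structure in [7]. Part (ii) rests on the classical fact that a convolution on an interval commutes with differentiation up to rank two [11]. Related identities for prolate functions appear in [12].

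The constants $c_k$ can be read from the way a multiple eigenvalue splits.

**Lemma 3 (Splitting of the eigenvalues).** *Let $\lambda>0$ be an eigenvalue at $T$, occupying exactly the indices $m,\dots,m+r-1$. As $h\to0$ from either side, the numbers $\lambda_k(T+h)-\lambda$ for these indices, arranged by decreasing modulus, equal*

$$\frac{(l!)^2}{(2l)!\,(2l+1)!}\;c_{m+l}^2\;h^{2l+1}\,(1+o(1)),\qquad l=0,\dots,r-1. \tag{7}$$

*Proof:* See Appendix C. ∎

Call a window *regular* if all its positive eigenvalues are simple. By (7), each set $\{T:\lambda_k(T)=\lambda_{k+1}(T)>0\}$ consists of isolated points. Thus **all but countably many windows are regular**. At a regular window, (7) reduces to the classical formula $\dot\lambda_k=u_k^2$ [13].

It remains to read the signs. By (3) and (4),

$$A(T,\gamma)=\sum_k\frac{\gamma\,\epsilon_ku_k^2}{1+\gamma\lambda_k},\qquad \sum_ku_k^2=P. \tag{8}$$

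This function is meromorphic in $\gamma\in\mathbb C$. Each distinct eigenvalue contributes a pole at $-1/\lambda_k$ with *nonzero* residue $-\epsilon_ku_k^2/\lambda_k^2$, where $k$ is its index of level zero.

The square of a meromorphic function determines that function up to one global sign. Therefore $\partial_T^2I(T,\cdot)$ determines the distinct eigenvalues, their weights $u_k^2$, and the products of their signs. Only these products enter (5).

### B. The Inversion Formula

In general (6) is an infinite system with an unbounded matrix, so uniqueness of its solution needs proof.

**Lemma 4 (Uniqueness within the window).** *Let $y:[0,T]\to\ell^2$ have $C^1$ coordinates, and suppose that*

$$y(0)=u,\qquad \|y(t)\|^2\le P,\qquad y_j'=\sum_k\Omega_{jk}y_k .$$

*Then $y=x$ on $[0,T]$ if at least one of the following conditions holds:*

*(a) $\int_0^Ty_jy_k\,dt=\lambda_j\delta_{jk}$ for all $j,k$;*

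*(b) $X$ has a PSD.*

*Proof:* See Appendix D. ∎

**Theorem 2 (Inversion formula).** *Suppose that the signal has a PSD, and let $T>0$ be any window. Let $\mathbf u_n=(u_1,\dots,u_n)^{\rm T}$, and let $\mathbf\Omega_n$ be the leading $n\times n$ block of (5). Then, uniformly for $|t|\le T$,*

$$R(t)=\lim_{n\to\infty}\mathbf u_n^{\rm T}\exp(t\,\mathbf\Omega_n)\,\mathbf u_n . \tag{9}$$

*Proof:* Let $y^{(n)}(t)=\exp(t\mathbf\Omega_n)\mathbf u_n$, padded with zeros. Skew-symmetry gives $\|y^{(n)}(t)\|^2\le P$. Hence the derivative of the $j$th coordinate is bounded by $\sqrt P$ times the norm of the $j$th row of $\mathbf\Omega$.

By the Arzelà–Ascoli theorem and a diagonal argument, every subsequence has a further subsequence along which each coordinate converges uniformly on $[0,T]$. The limit $y$ satisfies $y(0)=u$ and $\|y(t)\|^2\le P$. The norm bound also gives $\langle w,y^{(n)}(t)\rangle\to\langle w,y(t)\rangle$ uniformly, for every $w\in\ell^2$.

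Taking $w$ to be a row of $\mathbf\Omega$ shows that $y$ has $C^1$ coordinates and solves the system. Thus $y=x$ by Lemma 4(b). Taking $w=u$ and using (2) gives (9) on $[0,T]$. Both sides of (9) are even in $t$. ∎

*Remark 2:* At a regular window, every input of (9) comes from the poles and residues of $\sqrt{-2\,\partial_T^2I(T,\cdot)}$. For the typical case $R(t)=Pe^{-\alpha|t|}$ of [2], let $\omega_k$ solve $2\arctan(\omega_k/\alpha)=k\pi-\omega_kT$. The inputs are then

$$\lambda_k=\frac{2\alpha P}{\alpha^2+\omega_k^2},\qquad u_k^2=\frac{2\lambda_k\omega_k^2}{T(\alpha^2+\omega_k^2)+2\alpha},\qquad \epsilon_k=(-1)^{k-1}.$$

## IV. Proof of the Identity Theorem

In this section, we first prove two uniqueness theorems, neither of which requires a PSD. Then we discuss their range and the motion of the eigenvalues.

### A. Uniqueness from Windows Near T

**Theorem 3 (Identity theorem for the finite-time capacity).** *Let $X$ and $\tilde X$ be signals, and let $T_n\to T\in(0,\infty)$ with $T_n\ne T$. Suppose that, for each $n$,*

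$$I(T_n,\gamma)=\tilde I(T_n,\gamma)$$

*for an infinite bounded set of $\gamma>0$. Then $R=\tilde R$ on $[-T,T]$.*

*Proof:* The function $e^{2I}=\prod_k(1+\gamma\lambda_k)$ is entire in $\gamma$. Hence the capacities at $T_n$ agree for all $\gamma$, and the eigenvalues at $T_n$ agree with multiplicity.

By norm continuity of $G_T$, the eigenvalues also agree at $T$, and so do their levels. Applying Lemma 3 with $h=T_n-T$ gives $c_k=\tilde c_k$ for all $k$. In particular, $u=\tilde u$ and $P=\tilde P$.

For fixed $\gamma$, the function $I-\tilde I$ is $C^2$ and has zeros accumulating at $T$. By Taylor's formula, its first two derivatives vanish at $T$. Lemma 1 gives $A(T,\cdot)^2=\tilde A(T,\cdot)^2$, and then (8) gives $\epsilon_j\epsilon_k=\tilde\epsilon_j\tilde\epsilon_k$.

Thus $\mathbf\Omega=\tilde{\mathbf\Omega}$. Lemma 4(a), applied to $y=\tilde x$, shows that $\tilde x=x$. The conclusion follows from (2). ∎

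**Theorem 4 (One regular window suffices).** *Let $T$ be a regular window of $X$, and let $\tilde X$ be any signal. If $\partial_T^2I(T,\gamma)=\partial_T^2\tilde I(T,\gamma)$ for an infinite bounded set of $\gamma>0$, then $R=\tilde R$ on $[-T,T]$.*

*Proof:* By analytic continuation, $A(T,\cdot)=\pm\tilde A(T,\cdot)$. By (8), the two signals have the same distinct eigenvalues, weights and sign products, and $P=\tilde P$. Then (1) gives $\sum_k\tilde\lambda_k=\sum_k\lambda_k$. Since the $\lambda_k$ are simple, the $\tilde\lambda_k$ must be simple too. Hence $u=\tilde u$ and $\mathbf\Omega=\tilde{\mathbf\Omega}$, and Lemma 4(a) applies as before. ∎

*Remark 3:* Regularity cannot be omitted from Theorem 4. At an integer window, all the signals $P\cos(2\pi mt)$ have $A=\gamma P/(1+\gamma PT/2)$. The frequency first appears in the cubic branch of (7), which Theorem 3 uses.

### B. Further Discussions

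**Range of the conclusion.** Theorem 3 implies that the capacity near $T$ determines the capacity of every shorter window. It also implies that two autocorrelations which differ at a lag $t_1>0$ can share their Mercer spectrum for only finitely many windows in any interval $[t_1,t_2]$.

Longer lags are not determined in general. Let $R(t)=e^{-|t|}$. Let $\tilde R$ equal $R$ on $[-T,T]$ and $e^{-T}(1+T-|t|)_+$ elsewhere. By Pólya's convexity criterion, $\tilde R$ is an autocorrelation. The two signals have equal capacities on all windows up to $T$, yet their autocorrelations differ at every lag beyond $T$.

**Motion of the eigenvalues.** The positions, velocities and signs of the eigenvalues determine their accelerations, with no further reference to $R$.

**Theorem 5 (Equation of motion).** *For every signal, at every regular window,*

$$\ddot\lambda_j=2\sum_{k\ne j}\epsilon_j\epsilon_k\,\frac{\dot\lambda_j\dot\lambda_k}{\lambda_j-\lambda_k}. \tag{10}$$

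*Proof:* Near the given window, $\lambda_j$ stays simple and $\xi_j$ can be chosen $C^1$. Since $\dot G_T=X(T)\otimes X(T)$, first-order perturbation theory and (4) give $\dot\lambda_j=x_j(T)^2=\langle\xi_j,X(0)\rangle^2$ throughout this neighborhood. Since $X(T)\perp\ker G_T$, we also have

$$\dot\xi_j=\sum_{k\ne j}\frac{x_j(T)x_k(T)}{\lambda_j-\lambda_k}\,\xi_k .$$

Substitute this into $\ddot\lambda_j=2u_j\langle\dot\xi_j,X(0)\rangle$, and use $x_k(T)=\epsilon_ku_k$ and $u_k^2=\dot\lambda_k$. ∎

With all signs equal, (10) is Calogero's goldfish equation [14]. That equation is known to arise from matrix dynamics [15], and an infinite version is studied in [16]. In (10) there are two species, corresponding to eigenfunctions that are even or odd about $T/2$.

## V. Conclusions

For real stationary Gaussian signals with continuous autocorrelation in AWGN, we proved that the capacity at all noise levels, on windows accumulating at $T>0$, determines the autocorrelation up to lag $T$. When a PSD exists, the recovery is explicit. These results concern exact data, and we have not estimated their stability. It also remains open whether finitely many noise levels, at least two, identify every signal when all windows are available.

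## Appendix A: Proof of Theorem 1

We use Krein's inverse theorem [5] in the following form; see [6, Sections 3–6 and 12]. Let $a$ be real, continuous and compactly supported on $[0,\infty)$. For real $\omega$, solve

$$p'={\rm i}\omega p-ap_*,\qquad p_*'=-ap,\qquad p(0)=p_*(0)=1 .$$

Then there is a real, even, continuous function $Q$ with Fourier transform $\hat Q(\omega)=|p_*(\infty)|^{-2}-1$ and the following property. For every $T$, the operator $Q_T$ with kernel $Q(s-t)$ on $[0,T]$ satisfies $1+Q_T>0$, and the kernel of $Q_T(1+Q_T)^{-1}$ equals $a(T)$ at $(0,T)$.

We must change the sign of $a$ in places while keeping $\hat Q$ positive. The system gives $|p|=|p_*|\ne0$. Writing $p/p_*=e^{{\rm i}\theta}$, we obtain

$$\theta'=\omega+2a\sin\theta,\qquad\theta(0)=0,\qquad \hat Q(\omega)=\exp\Bigl(2\int_0^\infty a\cos\theta\,dt\Bigr)-1. \tag{11}$$

Let $f=(1-t)_+^2+\sum_{i\ge1}\pm b_i$, where the $b_i$ are nonzero smooth functions with disjoint supports in $(2,3)$. We have $\int_0^1(1-t)^2\cos\omega t\,dt=2(\omega-\sin\omega)/\omega^3$. Thus, if $\sum_i\|b_i\|_{C^2}$ is small, there are constants $c,C>0$ such that, for all choices of signs,

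$$\frac c{1+\omega^2}\le\int_0^3f\cos\omega t\,dt\le\frac C{1+\omega^2}. \tag{12}$$

Take $a=\delta f$ with $\delta>0$ small. We claim that, uniformly in $\omega$ and in the signs,

$$\int_0^3a\cos\theta\,dt=\int_0^3a\cos\omega t\,dt+O\Bigl(\frac{\delta^2}{1+\omega^2}\Bigr). \tag{13}$$

By (11), $\theta-\omega t=O(\delta)$, which proves (13) for $|\omega|\le1$. For $|\omega|\ge1$, the function $\log(\theta'/\omega)$ vanishes at $0$ and $3$, and its derivative is $2a\cos\theta+2a'\sin\theta/\theta'$. Also $1/\theta'=\theta'/\omega^2+O(\delta/\omega^2)$. Since $a'$ is Lipschitz, integration by parts gives

$$\int_0^3a\cos\theta\,dt=-\int_0^3\frac{a'\sin\theta}{\theta'}\,dt=\frac{-a'(0)-\int_0^3a''\cos\theta\,dt+O(\delta^2)}{\omega^2}.$$

Replacing $\theta$ by $\omega t$ in the last integral changes it by $O(\delta^2)$. Two further integrations by parts give (13).

By (11)–(13), $\hat Q$ is strictly positive and integrable for small $\delta$. Thus $R=Q/\gamma_0$ is an autocorrelation, with $A(T,\gamma_0)=a(T)$ and $\gamma_0P=a(0)$. Lemma 1 gives

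$$2I(T,\gamma_0)=a(0)T-\int_0^T(T-t)\,a(t)^2\,dt ,$$

which does not depend on the signs. Since $R|_{[0,3]}$ determines $a$, different choices of signs give different autocorrelations on $[0,3]$. ∎

## Appendix B: Proof of Lemma 2

*Regularity.* For continuous $\rho$, put $K_\rho f(t)=\int_0^T\rho(t-s)f(s)\,ds$. For $f\in C^1([0,T])$, the substitution $s\mapsto t-s$ shows that

$$(K_\rho f)'(t)=K_\rho f'(t)+f(0)\rho(t)-f(T)\rho(t-T).$$

Hence $K_\rho$ has norm at most $(T+2)\max_{[-T,T]}|\rho|$ on both $C^1([0,T])$ and $\mathcal L^2([0,T])$.

Let $M_T\phi=\lambda\phi$ with $\lambda>0$. Write $R=q+\rho$, with a polynomial $q$ chosen so that this bound is less than $\lambda$. The Neumann series shows that $\phi=(\lambda-K_\rho)^{-1}K_q\phi$ belongs to $C^1([0,T])$. Extend $\phi$ to $\mathbb R$ as $\lambda^{-1}K_R\phi$, in agreement with the definition of $x_k$. The extension is $C^1$, and

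$$\lambda\phi'(t)=K_R\phi'(t)+\phi(0)R(t)-\phi(T)R(t-T),\qquad t\in\mathbb R. \tag{14}$$

Pairing (14) on $[0,T]$ with an eigenfunction $\psi$ of eigenvalue $\mu>0$ gives

$$(\lambda-\mu)\langle\phi',\psi\rangle=\mu\bigl(\phi(0)\psi(0)-\phi(T)\psi(T)\bigr). \tag{15}$$

*Part (i).* Let $V$ be the space of extended eigenfunctions for $\lambda$. By (15), $\phi(T)^2=\phi(0)^2$ on $V$. Two real linear forms with equal squares agree up to sign. So $\phi(T)=\epsilon\phi(0)$ on $V$ for a fixed sign $\epsilon$. If $\phi\in V$ and $\phi(0)=0$, then (14) shows that $\phi'\in V$.

Define $V_0=V$ and $V_{l+1}=\{\phi\in V_l:\phi^{(l)}(0)=0\}$. By induction, $\phi\in V_l$ implies $\phi,\phi',\dots,\phi^{(l)}\in V$, and differentiation maps $V_{l+1}$ into $V_l$.

Suppose that $V_{l+1}=V_l$. Then a basis of $V_l$ solves a finite homogeneous linear differential system with zero initial value, so $V_l=\{0\}$. It follows that $\dim V_l=r-l$ for $0\le l\le r$.

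Choose unit vectors $e_l\in V_l\ominus V_{l+1}$ with $e_l^{(l)}(0)>0$. For $i\le l$ we have $e_l^{(i)}\in V$, so $e_l^{(i)}(T)=\epsilon e_l^{(i)}(0)$. With the $e_l$ as eigenfunctions, Taylor's formula gives (4).

*Part (ii).* By (14) and (2), $x_j'$ lies in the closed span of the $\phi_k$. Thus (6) holds in $\mathcal L^2([0,T])$ with coefficients $\langle x_j',x_k\rangle/\lambda_k$. For $\lambda_j\ne\lambda_k$, formula (15) identifies these coefficients with (5).

Within one eigenspace, the coefficients are $d_{lm}=\langle e_l',e_m\rangle$. They are skew-symmetric, because $e_le_m$ takes equal values at $0$ and $T$. For $l\ge1$ we have $e_l'\in V_{l-1}$, so $d_{lm}=0$ when $m<l-1$. Hence $d$ is tridiagonal. Moreover, $e_l'-d_{l,l-1}e_{l-1}\in V_l$. Evaluating its $(l-1)$th derivative at $0$ gives

$$d_{l,l-1}=e_l^{(l)}(0)\big/e_{l-1}^{(l-1)}(0),$$

which is the second case of (5).

Finally, $u\in\ell^2$, and each $\lambda_j$ has finite multiplicity and positive distance from the other distinct eigenvalues. So each row of $\mathbf\Omega$ lies in $\ell^2$. The series (6) therefore converges uniformly, and (6) holds pointwise. ∎

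## Appendix C: Proof of Lemma 3

Let $J$ be the interval between $T$ and $T+h$, and put $\sigma=\operatorname{sgn}h$ and $\delta=|h|^{1/2}$. Define $B:\mathcal H\to\mathcal L^2(J)$ by $B\xi=\langle\xi,X(\cdot)\rangle$. Then

$$G_{T+h}=G_T+\sigma B^*B,\qquad\|B\|^2\le P|h| .$$

Let $E$ be the $\lambda$-eigenspace of $G_T$. Let $W$ be the compression of $B^*B$ to $E$, with eigenvalues $w_0\ge\dots\ge w_{r-1}\ge0$. For $\xi\in E$ and $\zeta\perp E$,

$$2|\langle B\xi,B\zeta\rangle|\le\delta\|B\xi\|^2+\delta^{-1}\|B\zeta\|^2 .$$

Hence $G_{T+h}$ lies between two block-diagonal operators

$$\bigl(\lambda+(\sigma\pm\delta)W\bigr)\oplus\bigl(G_T|_{E^\perp}+Z_\pm\bigr),\qquad\|Z_\pm\|=O(\delta).$$

For small $h$, the spectrum of the second block stays away from $\lambda$, with exactly $m-1$ eigenvalues above it. By the min–max principle, the shifts in the lemma are $\sigma w_l(1+O(\delta))$.

Put $d_l=c_{m+l}h^l/l!$. By (4), the matrix of $W$ is

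$$\int_Jx_{m+i}\,x_{m+l}\,dt=|h|\,d_id_l\Bigl(\frac1{i+l+1}+o(1)\Bigr),\qquad 0\le i,l<r .$$

Let $s_p$ be the sum of its principal $p\times p$ minors, which is the $p$th elementary symmetric function of the $w_l$. The leading minor dominates, so

$$s_p\sim|h|^p(d_0\cdots d_{p-1})^2\det\mathbf H_p ,$$

where $\mathbf H_p$ is the Hilbert matrix of order $p$.

We have $w_0\cdots w_{p-1}\le s_p\le\binom rpw_0\cdots w_{p-1}$. Thus each $w_l$ has exact order $|h|^{2l+1}$, and consequently $s_p\sim w_0\cdots w_{p-1}$. Taking quotients and using the Hilbert determinant formula, we obtain

$$w_l\sim|h|\,d_l^2\,\frac{\det\mathbf H_{l+1}}{\det\mathbf H_l}=|h|\,d_l^2\,\frac{(l!)^4}{(2l)!\,(2l+1)!},$$

which gives (7). ∎

## Appendix D: Proof of Lemma 4

Put $F(s,t)=\langle x(s),y(t)\rangle$. We show that $F$ is continuous on $[0,T]^2$, and that

$$(\partial_s+\partial_t)F=0 \tag{16}$$

as a distribution on $(0,T)^2$. This suffices. Indeed, it gives $F(t,t)=F(0,0)=P$, and hence $\|x(t)-y(t)\|^2\le P+P-2P=0$.

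*A spectral cutoff.* For $\eta>0$, let $\chi(\lambda)=\min\{1,(\lambda/\eta-1)_+\}$ and $\chi_k=\chi(\lambda_k)$. The finite sums

$$F_\eta(s,t)=\sum_k\chi_k\,x_k(s)y_k(t)$$

are $C^1$. They converge uniformly to $F$ as $\eta\to0$, because $x([0,T])$ is compact in $\ell^2$ and $y$ is bounded. In particular, $F$ is continuous. The two differential systems and the skew-symmetry of $\mathbf\Omega$ give the absolutely convergent expansion

$$(\partial_s+\partial_t)F_\eta=\sum_{j,k}(\chi_j-\chi_k)\,\Omega_{jk}\,x_k(s)y_j(t). \tag{17}$$

For $\lambda>\mu>0$,

$$0\le\lambda\,\frac{\chi(\lambda)-\chi(\mu)}{\lambda-\mu}=\chi(\lambda)-\chi(\mu)+\mu\,\frac{\chi(\lambda)-\chi(\mu)}{\lambda-\mu}\le3,$$

since the difference quotient is at most $1/\eta$ and vanishes when $\mu\ge2\eta$. By (5), the numbers

$$N_{jk}=\max(\lambda_j,\lambda_k)\,\bigl|(\chi_j-\chi_k)\Omega_{jk}\bigr|$$

therefore satisfy $N_{jk}\le6u_ju_k$. Each of them vanishes once $\eta$ is small enough. By dominated convergence,

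$$\nu_\eta^2:=\sum_{j,k}N_{jk}^2\to0\qquad(\eta\to0).$$

*Case (a).* The products $x_k(s)y_j(t)$ are orthogonal on $[0,T]^2$, with squared norms $\lambda_j\lambda_k$. So the $\mathcal L^2$ norm of (17) is at most $\nu_\eta$, and (16) follows.

*Case (b).* Fix $\psi\in C_c^\infty(0,T)$, and let $g(s)=\langle\xi,X(s)\rangle$ be of class $C^1$, where $\xi\in\mathcal H$. Then $\int_0^Tx_kg\,ds=\lambda_k\langle\xi_k,\xi\rangle$. The sequence $(\int_0^Ty_j\psi\,dt)_j$ has $\ell^2$ norm at most $\sqrt P\,\|\psi\|_1$. By (17) and the Cauchy–Schwarz inequality,

$$\Bigl|\iint g(s)\psi(t)\,(\partial_s+\partial_t)F_\eta\,ds\,dt\Bigr|\le\nu_\eta\,\|\xi\|\sqrt P\,\|\psi\|_1\to0 .$$

Integrating by parts and passing to the limit gives $L(g)=0$, where

$$L(g)=\int_0^T\bigl[g(s)F(s,t)\bigr]_{s=0}^{s=T}\,\psi(t)\,dt-\iint F(s,t)\bigl(g'(s)\psi(t)+g(s)\psi'(t)\bigr)\,ds\,dt .$$

The functional $L$ is continuous on $C^1([0,T])$, and we extend it complex-linearly.

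Let $b$ be bounded, measurable and compactly supported. By the spectral representation of $X$, the real and imaginary parts of $\int b(\omega)e^{{\rm i}\omega s}S(\omega)\,d\omega$ are admissible choices of $g$. Hence the entire function $\omega\mapsto L(e^{{\rm i}\omega\,\cdot})$ vanishes almost everywhere on $\{S>0\}$. This set has positive measure, so the function vanishes identically.

Differentiating at $\omega=0$ shows that $L$ annihilates all polynomials. These are dense in $C^1([0,T])$, so $L=0$. Taking arbitrary $g,\psi\in C_c^\infty(0,T)$ now gives (16). ∎
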